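\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{One Cubic Form per Neuron:\\ A Short Proof of Gradient Dominance in Probability-Signature Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer networks that learn modular addition acquire sinusoidal weights. Wang, Yao, Liu, Lu and Xu trace this to a dominance theorem: when the pairwise statistics of the data are uniform and the weights are small, the three-variable probability signatures determine the cross-entropy gradient up to a cubic error. Their proof expands the vector field in matrix form and then cancels most of the expansion. We prove the same theorem, for every $C^3$ activation vanishing at zero and all three weight matrices, from two scalar identities. They show that each neuron ascends one cubic form, whose partial derivatives are the three equations of the theorem. The same identities give an explicit remainder and the estimate under sampling and label noise. Finally, classical three-wave invariants give a short and complete proof of frequency selection and phase alignment in the truncated dynamics.
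\end{abstract}

\section{Introduction}

Modular addition is a standard test case for theories of feature learning. Networks trained on it can generalize long after they fit the training set \citep{power}, and the solution they reach is organized by Fourier frequencies \citep{nanda,gromov}. A theory of training should derive these frequencies from the data.

\citet{wang} give such a derivation in terms of \emph{probability signatures}, which are conditional laws of the training distribution. Their main result, Theorem~1 of that paper, identifies the leading part of the gradient at small weights. Its proof first establishes a general matrix expansion, using the Jacobian of the softmax, and then shows that most of the computed terms cancel or are negligible. The cancellation is written out for one input matrix. The output matrix has a different expansion, and its case is described as analogous.

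The three final equations nevertheless have the same shape. Why does the output layer obey the same law as the input layers? Can the theorem be proved without computing the terms that disappear? Both questions are answered by taking the route
\[
\text{loss of one example}
\ \Longrightarrow\
\text{one cubic form per neuron}
\ \Longrightarrow\
\text{all three equations}.
\]

This paper contributes the following.
\begin{itemize}
\item We prove the dominance theorem under its original hypotheses, using only the chain rule, Taylor's theorem and pairwise independence. Appendix~\ref{app:main} is the whole proof.
\item We bound the remainder explicitly and show that its orders in the weight scale and the width are optimal.
\item We give short proofs of the two results that accompany the theorem, on phase alignment and on noise. Phase alignment needs no assumption of nonvanishing amplitudes or generic initial phases.
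\end{itemize}

\section{Related Work}

\textbf{Probability signatures.}
Signatures were introduced by \citet{yaoxu} and developed into a hierarchy by \citet{staircase}. Apart from the refinements indicated below, Theorems~\ref{thm:main} and~\ref{thm:noise} and Proposition~\ref{prop:freq} are Theorems~1 and~2 and Proposition~2 of \citet{wang}. Theirs is the only earlier proof of the dominance theorem that we know. We use none of their results.

\textbf{Small initialization.}
The idea that a small neuron ascends its correlation with the residual is well established. It appears in early alignment \citep{maennel}, in the neural correlation function (see \citealp{kumar}), and in the utility function of \citet{kunin}. \citet{heb} use the near-uniformity of the softmax at small logits to obtain an energy ascent on spheres, for a quadratic activation and a full group table. Our first identity is an instance of this idea.

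\textbf{Modular arithmetic.}
For the quadratic activation, the reduction of a neuron's correlation to a trilinear form occurs in the margin analysis of \citet{morwani} and in \citet{kunin}. Our second identity is that cancellation, stated for any pairwise uniform law. Our point is that these two familiar ideas suffice for the dominance theorem, with no group structure and no homogeneity of the activation. Frequency competition and phase alignment were proved for related quadratic models by \citet{hea,heb}.

\textbf{Three-wave interactions.}
The equations of one Fourier mode are those of the explosive three-wave interaction in fluids and plasmas \citep{craik,kaup}. The invariants used in Appendix~\ref{app:freq} are its classical Hamiltonian and Manley--Rowe relations. The change of time that removes weight decay is taken from \citet{wang}.

\section{Preliminaries}

\subsection{Settings}
Let $\Omega=\{0,\dots,P-1\}$ with $P\ge2$. A training example $(X,Y,Z)\in\Omega^3$ has law $\pi$, with inputs $X,Y$ and label $Z$.

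\textbf{Model.} For $U,V\in\mathbb R^{D\times P}$ and $W\in\mathbb R^{P\times D}$, the logits and the loss are
\[
f(x,y)=W\sigma(U^x+V^y),\qquad
\ell(x,y,z)=\log\sum_k e^{f_k(x,y)}-f_z(x,y),\qquad L=\E_\pi\ell .
\]
Here $U^x,V^y$ are columns, and $W_z$ will denote row $z$ of $W$, viewed in $\mathbb R^D$. Their averages over $\Omega$ are $\overline U,\overline V,\overline W$. The activation acts entrywise and is $C^3$ near zero, with $\sigma(0)=0$, $\sigma'(0)=c_1$ and $\sigma''(0)=c_2$. Training follows $\dot\theta=-\nabla L-\lambda\theta$ for $\theta=(U,V,W)$. A learning rate $\eta$ would only multiply this field by $\eta$.

\emph{Neuron} $d$ consists of row $d$ of $U$, row $d$ of $V$ and column $d$ of $W$. We call these vectors $u,v,w\in\mathbb R^P$ and their averages $\bar u,\bar v,\bar w$. The norm $\|\cdot\|_\infty$ is the largest absolute entry, and $\sigma$ is $C^3$ on $[-2\eps,2\eps]$ for the small $\eps$ considered. Constants in $O(\cdot)$ depend only on $\sigma,D,P$.

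\subsection{Probability signatures}
The vectors $\varphi^{(a)}_x$ and $\psi^{(a)}_x$ are the laws of $Z$ and of $Y$ given $X=x$. The vectors $\varphi^{(b)}_y$ and $\psi^{(b)}_y$ are the laws of $Z$ and of $X$ given $Y=y$. The joint signatures are the $P\times P$ matrices
\begin{align*}
\Phi^{(a)}_x(y,z)&=\Prob(Y=y,Z=z\mid X=x),\\
\Phi^{(b)}_y(x,z)&=\Prob(X=x,Z=z\mid Y=y),\\
\Psi_z(x,y)&=\Prob(X=x,Y=y\mid Z=z).
\end{align*}

\section{Theoretical Analysis}

We state the dominance theorem first, and then turn to Fourier modes and to sampled data. The proofs are in Appendices~\ref{app:main}, \ref{app:freq} and~\ref{app:noise}.

\begin{theorem}[Gradient dominance]\label{thm:main}
Suppose that $\varphi^{(a)}_x=\varphi^{(b)}_x=\psi^{(a)}_x=\psi^{(b)}_x=P^{-1}\mathbf 1_P$ for all $x\in\Omega$. Whenever $\|U\|_\infty,\|V\|_\infty,\|W\|_\infty\le\eps$,
\begin{align*}
\dot U^x&=-\lambda U^x+c\big[\diag(V\Phi^{(a)}_xW)-\overline V\odot\overline W\big]+\delta_U,\\
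\dot V^y&=-\lambda V^y+c\big[\diag(U\Phi^{(b)}_yW)-\overline U\odot\overline W\big]+\delta_V,\\
\dot W_z&=-\lambda W_z+c\big[\diag(U\Psi_zV^\top)-\overline U\odot\overline V\big]+\delta_W,
\end{align*}
where $\odot$ is the entrywise product, $c=c_2\Prob(X=x)=c_2/P$, and each remainder satisfies $\|\delta\|_\infty=O(\eps^3)$.
\end{theorem}

The proof shows that, up to weight decay and the remainder, each neuron follows the gradient of $c_2K$, where
\[
K(u,v,w)=\E[u_Xv_Yw_Z]-\bar u\,\bar v\,\bar w .
\]
This removes three parts of the original argument. The softmax is not linearized, because its linear term contributes only to the remainder. The cancellation is done once, in a scalar function, so there is no matrix expansion to average term by term. Finally, $W$ needs no calculation of its own, because inputs and label play the same role in $K$.

\subsection{Fourier modes of the cubic form}
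Let $P$ be prime, let $(X,Y)$ be uniform, and let $Z=X+Y \bmod P$. Theorem~\ref{thm:main} applies. Dropping its remainders gives the \emph{truncated dynamics}, in which
\[
\dot u_x=-\lambda u_x+\frac{c_2}{P}\Big[\frac1P\sum_y v_yw_{x+y}-\bar v\bar w\Big],\qquad
\dot w_z=-\lambda w_z+\frac{c_2}{P}\Big[\frac1P\sum_x u_xv_{z-x}-\bar u\bar v\Big],
\]
and the equation for $v$ is that for $u$ with the two exchanged. Put $\hat u_r=P^{-1/2}\sum_xu_xe^{-2\pi\mathrm irx/P}$, and write $^*$ for complex conjugation. The two sums above have transforms $\sqrt P\,\hat v_r^*\hat w_r$ and $\sqrt P\,\hat u_r\hat v_r$. Both brackets have average zero, so frequency $0$ is multiplied by $e^{-\lambda t}$. For $r\ne0$, with $C=c_2P^{-3/2}$,
\begin{equation}\label{eq:modes}
\dot{\hat u}_r=C\hat v_r^*\hat w_r-\lambda\hat u_r,\qquad
\dot{\hat v}_r=C\hat u_r^*\hat w_r-\lambda\hat v_r,\qquad
\dot{\hat w}_r=C\hat u_r\hat v_r-\lambda\hat w_r .
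\end{equation}
Let $s_r^\star\in(0,\infty]$ be the blow-up time of the undamped system
\begin{equation}\label{eq:undamped}
A'=B^*G,\qquad B'=A^*G,\qquad G'=AB
\end{equation}
started from $(\hat u_r,\hat v_r,\hat w_r)(0)$. The weights are real, so $s_r^\star=s_{-r}^\star$.

\begin{proposition}[Frequency selection and phase alignment]\label{prop:freq}
Let $C,\lambda>0$. The truncated dynamics have the following properties.
\begin{enumerate}
\item[(i)] A mode $r\neq0$ blows up in finite time if and only if $s_r^\star<C/\lambda$. It then does so at $t_r^\star=-\lambda^{-1}\log(1-\lambda s_r^\star/C)$.
\item[(ii)] In that case, as $t\uparrow t_r^\star$, its three amplitudes tend to infinity and
\[
\arg\hat u_r+\arg\hat v_r-\arg\hat w_r\to0\pmod{2\pi}.
\]
\item[(iii)] If $\min_{r\ne0}s_r^\star<C/\lambda$, the minimizing frequencies blow up first, and their share of each of $\|u\|_2^2,\|v\|_2^2,\|w\|_2^2$ tends to one. For i.i.d.\ centered Gaussian initial weights, almost surely on this event, they form a single pair $\{r,-r\}$.
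\end{enumerate}
\end{proposition}

\citet{wang} deduce alignment from the stability of the zero of the phase equation. Stability alone does not give convergence within a finite time. The invariants in Appendix~\ref{app:freq} do, and they make the phase equation unnecessary.

\subsection{Sampling and label noise}
Form a training set $\mathcal D$ by choosing $m=\rho P^2$ input pairs uniformly without replacement. Give a uniformly chosen subset of $\alpha m$ of them independent uniform labels, and label the others by addition. Let $L$ be the average loss over $\mathcal D$.

\begin{theorem}[Effect of noise]\label{thm:noise}
Fix weights with entries at most $\eps$ in absolute value. The three equations of Theorem~\ref{thm:main} hold with the signatures of the full addition table, with $c=(1-\alpha)c_2/P$, and with an additional term $\mathcal E$. Each entry of $\mathcal E$ satisfies
\[
\E_{\mathcal D}\,\mathcal E=0,\qquad
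\Var_{\mathcal D}\mathcal E\le\frac{3(1-\rho+\alpha)}{\rho P^3}\,\big(2|c_1|\eps+4|c_2|\eps^2\big)^2 .
\]
\end{theorem}

\section{Validation of the Remainder}

Since the short proof discards the linear term of the softmax at once, one may ask whether it loses accuracy. The next statement shows that it does not.

\begin{proposition}[Size of the remainder]\label{prop:size}
If $|\sigma'|,|\sigma'''|\le M$ on $[-2\eps,2\eps]$, the remainders in Theorems~\ref{thm:main} and~\ref{thm:noise} satisfy
\[
\|\delta\|_\infty\le(8M^2D+4M)\,\eps^3 .
\]
If moreover $\sum_d|W_{k,d}|\le\eps$ for every $k$, then $D$ may be replaced by $1$. Conversely, if $c_1\ne0$, there are weights as in Theorem~\ref{thm:main} for which $\|\delta_W\|_\infty\sim4c_1^2(P-1)P^{-2}D\eps^3$ as $\eps\to0$.
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:size}.

Thus, for entrywise bounds, neither the exponent $3$ nor the factor $D$ can be improved in general. If the hypothesis of Theorem~\ref{thm:main} is read in the maximum row sum norm, the constant is independent of both $D$ and $P$.

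\section{Conclusion and Discussion}

At small weights, a neuron sees the loss through the correlation of its activation with its centered output weights. Pairwise independence removes every part of that correlation that involves only one input. The first surviving term is the cubic form $K$, and the dominance theorem lists its partial derivatives. \textbf{Limitations.} As in \citet{wang}, the two theorems concern the vector field at given small weights, and Proposition~\ref{prop:freq} concerns the truncated system. We make no claim about the exact flow at large weights or about ReLU. Their separate result on the early slope of the loss is not treated here.

\appendix
\section{Proofs and Additional Details}

\subsection{Proof of gradient dominance}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a neuron $d$, and let $\partial$ be the derivative in any one of its $3P$ weights. Put $T(h)=c_1h+\frac{c_2}2h^2$. For an example $(x,y,z)$, write $h=u_x+v_y$ and $p=\operatorname{softmax}f(x,y)$. The neuron contributes $w_k\sigma(h)$ to $f_k$, so
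\begin{equation}\label{eq:one}
\begin{aligned}
-\partial\ell&=\sum_k(\mathbf 1_{k=z}-p_k)\,\partial[w_k\sigma(h)]\\
&=\partial[(w_z-\bar w)\,\sigma(h)]+O(\eps^3)
=\partial[(w_z-\bar w)\,T(h)]+O(\eps^3).
\end{aligned}
\end{equation}
The second equality holds because $f=O(\eps^2)$ gives $p_k=1/P+O(\eps^2)$, while $\partial[w_k\sigma(h)]=O(\eps)$. The third holds because $(\sigma-T)(h)=O(\eps^3)$ and $(\sigma-T)'(h)=O(\eps^2)$, and the latter is multiplied by $w_z-\bar w=O(\eps)$.

The hypothesis says that $X,Y,Z$ are uniform and pairwise independent. Hence $w_Z-\bar w$ is orthogonal to every function of $X$ alone or of $Y$ alone, and $\E[u_Xv_Y]=\bar u\bar v$. Since $T(a+b)=T(a)+T(b)+c_2ab$, for all $u,v,w$ we have
\begin{equation}\label{eq:two}
\E[(w_Z-\bar w)\,T(u_X+v_Y)]=c_2\big(\E[u_Xv_Yw_Z]-\bar u\bar v\bar w\big)=c_2K .
\end{equation}
Averaging (\ref{eq:one}) over $\pi$ therefore gives $-\partial L=c_2\,\partial K+O(\eps^3)$. As $K$ is linear in each of $u,v,w$, its derivatives in $u_x$, $v_y$ and $w_z$ are $1/P$ times
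\[
v^\top\Phi^{(a)}_xw-\bar v\bar w,\qquad
u^\top\Phi^{(b)}_yw-\bar u\bar w,\qquad
u^\top\Psi_zv-\bar u\bar v .
\]
These are the $d$-th entries of the three brackets in the theorem. Adding the weight decay term completes the proof.
\end{proof}

\subsection{Proof of frequency selection and phase alignment}\label{app:freq}
\begin{proof}[Proof of Proposition~\ref{prop:freq}]
(i) The substitution
\[
(\hat u_r,\hat v_r,\hat w_r)(t)=e^{-\lambda t}(A,B,G)(s),\qquad s=\frac C\lambda(1-e^{-\lambda t}),
\]
turns (\ref{eq:modes}) into (\ref{eq:undamped}). The map $t\mapsto s$ is an increasing bijection from $[0,\infty)$ to $[0,C/\lambda)$, which proves the claim.

(ii) Let $q=ABG^*$, whose argument is the phase difference in question. By (\ref{eq:undamped}),
\[
(|A|^2)'=(|B|^2)'=(|G|^2)'=2\operatorname{Re}q,\qquad q'=|BG|^2+|AG|^2+|AB|^2\ge0 .
\]
At a finite maximal time, the norm of a solution of a polynomial ODE tends to infinity. The three squared amplitudes differ by constants, so each tends to infinity, and so does $|q|$. But $\operatorname{Im}q$ is constant and $\operatorname{Re}q$ is nondecreasing. Hence $\operatorname{Re}q\to+\infty$ and $\arg q\to0$.

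(iii) By (i), the minimizers blow up first, and all other modes stay bounded up to that time. Part (ii) and Parseval's identity give the claim about shares.

It remains to exclude ties under Gaussian initialization, and we may take $P$ odd. The initial triples for $1\le r\le(P-1)/2$ are independent isotropic Gaussian vectors in $\mathbb C^3$. Multiplying a triple by $\tau>0$ divides $s_r^\star$ by $\tau$, because (\ref{eq:undamped}) is homogeneous of degree two. The length of a triple has a density and is independent of its direction, so the law of $s_r^\star$ has no finite atom. By independence, two of these times are almost surely not both finite and equal.
\end{proof}

\subsection{Proof of the noise estimate}\label{app:noise}
\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $\xi(x,y,z)=\partial[(w_z-\bar w)T(u_x+v_y)]$, and let $S$ and $S'$ be its sums over the clean and the corrupted examples. Identity (\ref{eq:one}) holds for every example, so $-\partial L=(S+S')/m+O(\eps^3)$. Define the corresponding entry of $\mathcal E$ as $(S+S')/m$ minus its mean. Write $\E_+$ for the average over the addition table and $\E_0$ for the average over $\Omega^3$.

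Since $\sum_z\xi(x,y,z)=0$, the terms of $S'$ are independent and centered once the clean and corrupted pairs are chosen. Thus $S'$ has mean zero, is uncorrelated with $S$, and has variance $\alpha m\,\E_0\xi^2$. The clean pairs form a uniform subset of size $n=(1-\alpha)m$. By (\ref{eq:two}), the mean of $S/m$ is therefore $(1-\alpha)\E_+\xi=(1-\alpha)c_2\partial K$, with $K$ computed on the addition table. This is the asserted main term. The variance formula for sampling without replacement gives
\[
\Var S=n\,\frac{P^2-n}{P^2-1}\,\big(\E_+\xi^2-(\E_+\xi)^2\big)\le2m(1-\rho+\alpha)\,\E_+\xi^2,
\]
because $1-n/P^2=1-\rho+\alpha\rho$.

Put $\beta=2|c_1|\eps+4|c_2|\eps^2$. When $\partial$ is the derivative in $u_j$, $v_j$ or $w_j$, the value $|\xi|$ is at most $\beta\mathbf 1_{x=j}$, $\beta\mathbf 1_{y=j}$ or $\beta|\mathbf 1_{z=j}-1/P|$, respectively. So $\E_+\xi^2$ and $\E_0\xi^2$ are at most $\beta^2/P$, and $\Var\mathcal E\le3(1-\rho+\alpha)\beta^2/(mP)$. Substituting $m=\rho P^2$ gives the bound.
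\end{proof}

\subsection{Calculation of the remainder}\label{app:size}
\begin{proof}[Proof of Proposition~\ref{prop:size}]
Each entry of $\delta$ is an average of the errors in (\ref{eq:one}), so it suffices to bound those. Along $p(\tau)=\operatorname{softmax}(\tau f)$ we have $p_k'=p_k(f_k-\sum_jp_jf_j)$. Integrating over $[0,1]$ gives $\sum_k|p_k-1/P|\le2\|f\|_\infty$. Also $|\sigma(h)|\le2M\eps$, so
\[
|\partial[w_k\sigma(h)]|\le2M\eps,\qquad
\|f\|_\infty\le2M\eps\max_k\sum_d|W_{k,d}|\le2MD\eps^2 .
\]
The first error in (\ref{eq:one}) is thus at most $8M^2D\eps^3$, or $8M^2\eps^3$ under the row sum bound. Taylor's theorem gives $|(\sigma-T)(h)|\le\frac43M\eps^3$ and $|(\sigma-T)'(h)|\le2M\eps^2$. Since $|w_z-\bar w|\le2\eps$, the second error is at most $4M\eps^3$.

For the converse, set all entries of $U$, $V$ and the row $W_0$ equal to $\eps$, and the other rows of $W$ equal to zero. The bracket in the equation for $W_0$ vanishes. For every input, $f_0=D\eps\,\sigma(2\eps)$ and the other logits are zero. Each entry of $\delta_W$ at $z=0$ therefore equals
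\[
\Big(\frac1P-\frac{e^{f_0}}{e^{f_0}+P-1}\Big)\sigma(2\eps)\sim-\frac{P-1}{P^2}\,4c_1^2D\eps^3 .\qedhere
\]
\end{proof}

\end{document}
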